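# Barrier Heights under the Piecewise Linear Approximation to $l_0$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty $\mu\|x\|_0$ is often replaced by $\mu\sum_i\min\{1,\sqrt\lambda|x_i|\}$. Known exactness theorems compare the minimizers of the two regularized problems. We compare the barriers between minimizers as well, with errors independent of the number of variables. Suppose that the loss is convex and twice continuously differentiable, with diagonal Hessian entries at most $L$, and that $\lambda\ge4L/\mu$. We prove that a point of depth greater than $\mu$ for either problem is a local minimizer of both, and that its two depths differ by at most $\sqrt{8L\mu/\lambda}$. No gradient bound is needed, and the constant $8$ is optimal. Above explicit thresholds for $\lambda$, we also compare min-max levels of every order for nonconvex losses that are Lipschitz or have bounded curvature.

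**Keywords:** Sparse Model Estimation, $l_0$ Regularization, Capped $l_1$ Penalty, Mountain Pass

## 1. Introduction

Models with few variables are easier to interpret, and a direct way to obtain them is to charge a price $\mu$ for each nonzero variable. The resulting $l_0$ problem is discontinuous and NP-hard, see, e.g., [2]. A common substitute for the count is the piecewise linear, or capped $l_1$, function $\sum_i\min\{1,\sqrt\lambda|x_i|\}$, see, e.g., [3].

In [1, Theorem 2.1], Coleman and Li show that a strong local minimizer of the substitute problem is a local minimizer of the $l_0$ problem, provided that the partial derivatives of the loss are bounded by $K$ and $\lambda>K^2/\mu^2$. Equality of the global minimizers is established in [4] [5]. For least squares, the exact separable penalties are studied in [6] [7]. There the capped $l_1$ penalty preserves global minimizers for $\lambda\ge2L/\mu$, where $L$ is the largest squared column norm, although it can add local minimizers. Further exact relaxations are constructed in [8] [9], and isolation of their sparse critical points is proved in [10] under restricted strong convexity.

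These results do not say how hard it is to leave a local minimizer. This is measured by its *depth*, the least climb needed to reach a lower value. Depth governs, for example, the convergence of simulated annealing [11]. Saddle points under a cardinality constraint are analyzed in [12], but we know of no published comparison between the barriers of an $l_0$ regularized problem and those of its relaxation.

Our objective is to provide this comparison. The two objective functions can differ by almost $n\mu$ in dimension $n$. We show that their min-max levels over $d$-parameter families nevertheless agree, apart from a boundary term, within the following errors.

| Loss $f$ | Range of $\lambda$ | Order | Error |
|---|---|---|---|
| $K$-Lipschitz in the $l_1$ norm | $\lambda\ge K^2/\mu^2$ | all $d$ | $dK/\sqrt\lambda$ |
| $C^2$, $\partial_{ii}f\le L$, $\nabla^2f\succeq-MI$ | $\lambda>2L/\mu$ | all $d$ | independent of $n$; $d\mu$ for large $\lambda$ |
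| $C^2$, $\partial_{ii}f\le L$, convex | $\lambda\ge4L/\mu$ | $d=1$ | $\sqrt{8L\mu/\lambda}$ |

The case $d=0$ is the familiar equality of optimal values. The case $d=1$ yields Theorem 3.3, which contains the theorem of [1], adds a quantitative converse, and extends both to losses with unbounded gradients, such as least squares. Section 4 shows in what sense each error is optimal.

## 2. Continuous Approximation and Barriers

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $\mu,\lambda>0$, and write $\theta=1/\sqrt\lambda$. We compare

$$p(x)=f(x)+\mu\|x\|_0,\qquad \tilde p(x)=f(x)+\mu\sum_{i=1}^n\min\{1,|x_i|/\theta\}.\tag{2.1}$$

The *depth* of $x$ for a function $q$ is

$$D_q(x)=\inf_\gamma\ \sup_t q(\gamma(t))-q(x),$$

where $\gamma$ ranges over continuous paths from $x$ to points with $q<q(x)$. It is infinite exactly at global minimizers.

A strict local minimizer of $\tilde p$ has positive depth. For both $p$ and $\tilde p$, a point of positive depth is a local minimizer. For $\tilde p$ this follows from continuity. For $p$, if $x^k\to x$ and $p(x^k)<p(x)$, then $x^k$ eventually has the same support as $x$, so $p\le p(x)+o(1)$ on the segment between them.

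More generally, let $Z$ be a nonempty finite simplicial complex of dimension at most $d$, let $B$ be a subcomplex, and fix a continuous $\gamma_0:B\to\mathbb R^n$. A *family* is a continuous map $Z\to\mathbb R^n$. Define

$$c(q)=\inf_{\gamma|_B=\gamma_0}\ \sup_{z\in Z}q(\gamma(z)),\qquad b=\sup_{z\in B}p(\gamma_0(z)),\tag{2.2}$$

where the infimum is over families and $\sup\emptyset=-\infty$. If $Z$ is a point and $B=\emptyset$, then $c(q)=\inf q$. If $Z=[0,1]$ and $B=\{0,1\}$, then $c(q)$ is a mountain pass level. Always $c(\tilde p)\le c(p)$, so we seek upper bounds for $c(p)$.

We use two standard facts.

- *General position.* A continuous map $Z\to\mathbb R^m$ can be uniformly approximated by one with at most $d$ vanishing components at each point. It suffices to translate a piecewise linear approximation by a generic vector.
- *Homotopy extension* [13, Proposition 0.16]. For any space $Y$, if a map $B\to Y$ extends to $Z$, then so does every map homotopic to it.

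The first lemma takes care of the boundary condition. Let $\phi:[0,1]\to[0,1]$ be continuous and nondecreasing with $\phi(0)=0$, and let $\bar r>0$. For a continuous $r:Z\to(0,\bar r]$, put

$$u_i=\min\{1,|x_i|/r(z)\},\qquad\Phi(z,x)=f(x)+\mu\sum_i\phi(u_i).\tag{2.3}$$

When $r$ is a constant $t$, write $q_t(x)$ for $\Phi(z,x)$.

**Lemma 2.1.** *Let $\Delta\ge0$. Suppose that for every family $\gamma$, every $r$, and all $\eta,\varepsilon>0$, there is a family $y$ such that, for all $z$,*

$$\|y(z)-\gamma(z)\|_\infty\le2r(z),\qquad f(y(z))+\mu\,\#\{i:|y_i(z)|>\eta\}\le\Phi(z,\gamma(z))+\Delta+\varepsilon.$$

*Then $c(p)\le\max\{c(q_{\bar r}),b\}+\Delta$.*

*Proof.* Let $a>\max\{c(q_{\bar r}),b\}$, and let $\gamma$ extend $\gamma_0$ with $q_{\bar r}\circ\gamma<a$. Fix $0<\eta<2\bar r$. Since $q_{\eta/2}$ is continuous and at most $p$, the set $U=\{q_{\eta/2}\circ\gamma<a\}$ is an open neighborhood of $B$. Choose a continuous $r:Z\to[\eta/2,\bar r]$ equal to $\eta/2$ on $B$ and to $\bar r$ outside $U$. Then $\Phi(z,\gamma(z))<a$ for all $z$.

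Take $y$ from the hypothesis with $\varepsilon=\eta$, and set $y_i'=\operatorname{sign}(y_i)(|y_i|-\eta)_+$. All these points lie in a bounded set independent of $\eta$. Hence $p\circ y'\le a+\Delta+O(\eta)$.

On $B$, the support of $y'$ is contained in that of $\gamma_0$, and $\|y'-\gamma_0\|_\infty\le2\eta$. Thus $p\le b+O(\eta)$ along the straight homotopy between them. By homotopy extension, $\gamma_0$ extends to a family in $\{p\le a+\Delta+O(\eta)\}$. Let $\eta\to0$ and then decrease $a$. □

**Assumption 2.1.** $|f(x)-f(y)|\le K\|x-y\|_1$ for all $x,y$.

**Theorem 2.1.** *If Assumption 2.1 holds and $\lambda\ge K^2/\mu^2$, then*

$$c(p)\le\max\{c(\tilde p),b\}+dK/\sqrt\lambda.$$

*Proof.* We apply Lemma 2.1 with $\phi(u)=u$ and $\bar r=\theta$. Let $0<\delta\le\frac12\min r$. By general position there are continuous functions $\psi_i$ with

$$|\gamma_i|-r-\delta<\psi_i<|\gamma_i|-r,$$

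at most $d$ of which vanish at any point. By compactness, there is $\delta'\in(0,\delta)$ such that at most $d$ of them lie in $[0,\delta']$ at any point. Put $y_i=\gamma_i\min\{1,(\psi_i)_+/\delta'\}$, and evaluate $u_i$ at $\gamma$.

If $\psi_i\ge\delta'$, then $y_i=\gamma_i$ and $u_i=1$. If $\psi_i\le0$, then $y_i=0$ and $|\gamma_i|<r+\delta$, so $K|\gamma_i|\le\mu u_i+K\delta$ because $Kr\le\mu$. For the at most $d$ remaining indices, $u_i=1$ and $|y_i-\gamma_i|<r+2\delta$. Therefore $\|y-\gamma\|_\infty\le2r$ and

$$p(y(z))\le\Phi(z,\gamma(z))+dK\theta+2nK\delta.$$

Since $\delta$ can be arbitrarily small, the lemma applies. □

## 3. Graduated Non-Convexification of Families

Without a gradient bound, small components cannot simply be set to zero. Instead we make the penalty gradually more concave, as in [1] [14], and move a whole family while doing so.

**Assumption 3.1.** $f$ is twice continuously differentiable, and there are $L>0$ and $M\ge0$ with $\partial_{ii}f\le L$ for all $i$ and $\nabla^2f\succeq-MI$ on $\mathbb R^n$.

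For $0<\beta\le1$, let $P_\beta$ be the function (2.3) with

$$\phi(u)=u+\beta u(1-u),\qquad r\equiv r_\beta=(1+\beta)\theta.$$

Since $\phi(u)\le\min\{1,(1+\beta)u\}$, we have $P_\beta\le\tilde p\le p$. The penalty in $P_1$ is the minimax concave penalty [15]. Call a component *free* if $0<u_i<1$. In a free component, the penalty in $P_\beta$ has second derivative $-\rho_\beta$, where $\rho_\beta=2\mu\beta/r_\beta^2$.

A single point can be rounded by the concavity argument of [6] [7].

**Lemma 3.1.** *Suppose that Assumption 3.1 holds and $\rho_\beta\ge L$. Every $x$ is joined to a point $x'$ without free components by a path on which $P_\beta$ is nonincreasing and $p\le p(x)+\mu$. Moreover $p(x')\le P_\beta(x)\le p(x)$, and the last inequality is strict if $x$ has a free component.*

*Proof.* The function $P_\beta$ is concave in each free component on the relevant interval $[0,r_\beta]$ or $[-r_\beta,0]$. Move these components one at a time to an endpoint, in a nonincreasing direction. The difference $p-P_\beta$ is a sum of one-variable terms in $[0,\mu]$, which are positive exactly for the free components. The assertions about $p$ follow. □

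These choices of direction need not be continuous in $x$, so families require another argument. Fix a continuous $r:Z\to(0,\infty)$.

Call a continuous function on $Z\times\mathbb R^n$ *regular* if, for each index set $J$, its first and second derivatives in $x_J$ exist and are continuous on the open set where all components in $J$ are free. Its *free Hessian* at a point is its Hessian in all components free there. Its *index* is the number of negative eigenvalues of this matrix.

A family $y$ is *adapted* to $\gamma$ if it agrees with $\gamma$ in all nonfree components of $\gamma$, and keeps each free component in the same interval $(0,r(z))$ or $(-r(z),0)$.

The next lemma builds on two ideas from critical point theory. A $d$-parameter family can be pushed down where there are $d+1$ directions of negative curvature [16] [17], and min-max levels can be followed along a path of functions [18].

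**Lemma 3.2.** *Let $F$ and $W$ be regular, and let the free Hessian of $W$ be negative semidefinite everywhere. Let $\omega\ge0$, and suppose that $W\le\omega$ wherever $F$ has index at most $d$. For every family $\gamma$ and $\varepsilon>0$, there is an adapted family $y$ with*

$$(F+W)(z,y(z))\le F(z,\gamma(z))+\omega+\varepsilon\quad\text{for all }z.$$

*Proof.* The graphs of all adapted families lie in a compact set $\Omega$. Let $C=\Omega\cap\{W\ge\omega+\varepsilon/2\}$. If $C$ is empty, take $y=\gamma$.

Otherwise use the metric $\operatorname{dist}(z,z')+\|x-x'\|_2$. Since $F$ has index at least $d+1$ on $C$, we can cover $C$ by balls with centers $w_j$ and radii $\sigma_j$, $1\le j\le m$, and choose $\kappa>0$ and $(d+1)$-dimensional subspaces $V_j$, so that:

- $V_j$ is supported on the components free at $w_j$;
- these components remain free within distance $4\sigma_j$ of $w_j$;
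- within that distance, the second derivative of $F$ along any unit vector of $V_j$ is at most $-2\kappa$.

The last property also holds for $F_\tau=F+\tau W$, for every $\tau\ge0$. Let $\chi_j$ be a continuous cutoff with values in $[0,1]$, equal to $1$ within distance $2\sigma_j$ of $w_j$ and to $0$ beyond $3\sigma_j$. Put $\sigma=\min_j\sigma_j/m$.

Fix $\tau$, a number $\zeta>0$, and an adapted family $y$. Step $j$ is defined as follows. On the compact set of $z$ for which $(z,y(z))$ is within $3\sigma_j$ of $w_j$, let $g(z)\in V_j$ be the gradient of $F_\tau$ along $V_j$. Extend $g$ continuously to $Z$. General position gives a nowhere vanishing $\hat g:Z\to V_j$ with $\|\hat g-g\|_2\le\zeta$. The unit vector $e=-\hat g/\|\hat g\|_2$ satisfies $g\cdot e\le\zeta$. Replace $y(z)$ by

$$y(z)+\sigma\chi_j(z,y(z))\,e(z).$$

The new family is adapted. By Taylor's theorem, the change in $F_\tau$ is at most $\sigma\zeta-\kappa\sigma^2\chi_j^2$.

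Perform steps $1,\dots,m$ in turn and call the result $y'$. Each point travels a distance of at most $\min_j\sigma_j$. If $(z,y'(z))\in C$, it lies within $\sigma_j$ of some $w_j$, so $\chi_j$ was equal to $1$ at step $j$. Hence

$$F_\tau(z,y'(z))\le F_\tau(z,y(z))+m\sigma\zeta-\kappa\sigma^2\,\mathbf 1_C(z,y'(z)).$$

Choose an integer $\ell$ with $\max_\Omega W\le\ell\kappa\sigma^2$. Whether or not $(z,y'(z))\in C$,

$$F_{\tau+1/\ell}(z,y'(z))\le F_\tau(z,y(z))+m\sigma\zeta+(\omega+\varepsilon/2)/\ell.$$

Start from $\gamma$ and repeat this for $\tau=0,1/\ell,\dots,1-1/\ell$, with $\zeta=\varepsilon/(2\ell m\sigma)$. □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $\lambda>2L/\mu$. Put $\rho=\lambda\mu/2$ and*

$$N(t)=\left\lfloor d\,\frac{(1+t)\rho+M}{(1+t)\rho-L}\right\rfloor,\qquad\Delta_d=\mu\int_0^1N(t)\,dt.$$

*Then $c(p)\le\max\{c(P_1),b\}+\Delta_d\le\max\{c(\tilde p),b\}+\Delta_d$. Moreover*

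$$d\mu\le\Delta_d\le d\mu\left(1+\frac{L+M}{\rho}\ln\frac{2\rho-L}{\rho-L}\right),$$

*and $\Delta_d=d\mu$ if $\rho\ge(d+1)L+dM$.*

*Proof.* We apply Lemma 2.1 with $\phi(u)=2u-u^2$ and $\bar r=2\theta$. Note that $2\mu/r(z)^2\ge\rho$. For $0<\alpha<1$, let

$$W=\mu\sum_i(u_i^\alpha-u_i^2).$$

This function is regular. At a point with $k$ free components, $W\le k\mu$ and its free Hessian is at most $-\rho I$. The free Hessian of $\Phi+tW$ is therefore at most $H-(1+t)\rho I$, where $H$ is a $k\times k$ principal submatrix of $\nabla^2f$.

Suppose that $\Phi+tW$ has index at most $d$ at this point, and that $k>d$. Then $k-d$ eigenvalues of $H$ are at least $(1+t)\rho$, so

$$kL\ge\operatorname{tr}H\ge(k-d)(1+t)\rho-dM.$$

Thus $k\le N(t)$, which also holds when $k\le d$.

For $j=0,\dots,\ell-1$, apply Lemma 3.2 to the functions $\Phi+(j/\ell)W$ and $W/\ell$, with $\omega=\mu N(j/\ell)/\ell$ and tolerance $\varepsilon/(4\ell)$. The sum of these values of $\omega$ tends to $\Delta_d$ as $\ell\to\infty$. For large $\ell$ we obtain an adapted $y$ with

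$$(\Phi+W)(z,y(z))\le\Phi(z,\gamma(z))+\Delta_d+\varepsilon/2.$$

Now $\phi(u)+u^\alpha-u^2=u^\alpha+2u(1-u)\ge u^\alpha$. If $\alpha$ was chosen small enough, then $u_i^\alpha\ge1-\varepsilon/(2n\mu)$ whenever $|y_i|>\eta$. Also $\|y-\gamma\|_\infty\le r$, so Lemma 2.1 applies.

The estimates for $\Delta_d$ follow from $N(t)=d+\lfloor d(L+M)/((1+t)\rho-L)\rfloor$. □

When $M>0$, the error $d\mu$ cannot be reduced, however large $\lambda$ is (Example 4.2). For a convex loss and $d=1$, we now obtain an error that tends to zero. The reason is that a high pass at which the gradient is large can be bypassed through a neighboring support.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds with $M=0$ and that $\lambda\ge4L/\mu$. Let $Z=[0,1]$ and $B=\{0,1\}$. Then*

$$c(p)\le\max\left\{c(\tilde p)+\sqrt{8L\mu/\lambda},\ b+\mu\right\}.$$

*The same holds with $P_\beta$ in place of $\tilde p$, for a $\beta$ that depends only on $\lambda\mu/L$ and satisfies $\rho_\beta\ge L$.*

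*Proof.* If $\lambda\le8L/\mu$, use Theorem 3.1, since $\Delta_1=\mu\le\sqrt{8L\mu/\lambda}$. Otherwise rescale $x$ and the objective so that $\mu=1$ and $L=1/2$. Then $\theta<1/2$ and the claimed error is $2\theta$. Set

$$\beta=\tfrac34\theta^2,\qquad r=r_\beta,\qquad s=\theta/r=1/(1+\beta)\ge\tfrac{16}{19}.$$

Since $2\beta\le\frac34\theta\le\theta(1-\beta)$, we have

$$\rho_\beta=\tfrac32s^2>1,\qquad4s^2>2,\qquad s^2\ge1-2\beta\ge1+r-2\theta.\tag{3.1}$$

We may assume that $f$ is strongly convex. Indeed, $f_\varepsilon=(1-\varepsilon)f+\varepsilon\|x\|_2^2/4$ satisfies the same assumptions and tends to $f$ uniformly on each path, while $(1-\varepsilon)p\le f_\varepsilon+\|\cdot\|_0$ everywhere. So the inequality passes to the limit.

For an index set $S$, let $x_S$ minimize $f$ among vectors supported in $S$. Write

$$v(S)=f(x_S),\qquad E(S)=v(S)+|S|,\qquad g_i(S)=\partial_if(x_S),$$

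and let $S+i$ and $S-j$ denote insertion and deletion of an index. We have

$$v(S+i)\le v(S)-g_i(S)^2,\qquad\big(g_i(S-j)-g_i(S)\big)^2\le v(S-j)-v(S).\tag{3.2}$$

The first inequality comes from one coordinate descent step. For the second, take such a step from $x_{S-j}$ for the function $f(x)-\nabla f(x_S)\cdot x$. This function is minimized at $x_S$ and agrees with $f$ on vectors supported in $S$.

*Step 1: a path with at most one free component.* Let $a>c(P_\beta)$. By Lemma 3.1, the two endpoints are joined within $\{p\le b+1\}$ to points $x',x''$ that have no free components and satisfy $p\le b$. These points are joined by a path on which $P_\beta<a$.

Every $2\times2$ principal submatrix of $\nabla^2f$ is positive semidefinite with trace at most $1<\rho_\beta$. Thus $P_\beta$ has index at least $2$ wherever two components are free. Apply Lemma 3.2 with $F=P_\beta$, $\omega=0$ and

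$$W=T\sum_{i<j}\sqrt{u_i(1-u_i)\,u_j(1-u_j)}.$$

In the free components, each summand is either zero or a geometric mean of positive concave functions, so it is concave. We obtain a path from $x'$ to $x''$ on which $P_\beta+W$ is at most a constant smaller than $a$ and independent of $T$.

The function $P_\beta$ is uniformly bounded below on adapted paths. Given $\nu>0$, a large $T$ therefore ensures that, at each time, all but at most one of the $u_i$ lie within $\nu$ of $\{0,1\}$. Apply to each component the continuous odd map that sends $[0,\nu r]$ to $0$ and $[(1-\nu)r,r]$ to $r$, is affine in between, and fixes $[r,\infty)$. For small $\nu$, the resulting path still has $P_\beta<a$, and it has at most one free component at each time.

*Step 2: a walk on supports.* Consider the closed set of times at which no component is free. By uniform continuity, the support changes only finitely often along this set. On each complementary interval, one fixed component is free. The supports thus form a walk from $\operatorname{supp}x'$ to $\operatorname{supp}x''$ with edges of the form $\{S,S+i\}$.

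For each such edge, the path contains two points without free components: one with support $S$, and one with support $S+i$ and $|x_i|=r$. At the second point, convexity gives $f\ge v(S)-r|g_i(S)|$. Therefore

$$E(S)\le a,\qquad E(S)+1\le a+r|g_i(S)|.\tag{3.3}$$

*Step 3: bypassing the high edges.* Put $a'=\max\{a+2\theta,b+1\}$. Call a set $S$ *high* if $E(S)+1>a'$, and call an edge high if its smaller set is high. The ends of the walk are not high.

For a high edge $\{S,S+i\}$ of the walk, (3.3) gives $|g_i(S)|>2s$. Then $E(S+i)\le a+1-4s^2<a-1$, so the larger set of a high edge is never high.

Consider the other neighbor of this occurrence of $S$ in the walk. If it is $S+j$, then it is not high either. Replace $S$ by $S\cup\{i,j\}$, deleting repetitions if $i=j$. The new edges are not high.

If the other neighbor is $S-j$, then it is not high, since otherwise $S$ would be the larger set of a high edge. Hence $E(S-j)<E(S)$, that is, $\delta=v(S-j)-v(S)<1$. By (3.2), $|g_j(S-j)|<1$, and (3.3) yields

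$$E(S)+\delta=E(S-j)+1\le a+r.$$

Since $S$ is high, (3.1) gives $\delta<1+r-2\theta\le s^2$. The second inequality in (3.2) now gives $|g_i(S-j)|>s$. Consequently

$$E(S-j+i)+1\le E(S-j)+2-s^2\le a+r+1-s^2\le a+2\theta.$$

Replace $S$ by $S-j+i$. Again the new edges are not high.

Neither neighbor of a replaced set is high, so all these replacements can be made simultaneously. The resulting walk has no high edge.

*Step 4: return to a path.* For each edge $\{S,S+i\}$ of the new walk, convexity gives $p\le E(S)+1\le a'$ on the segment from $x_S$ to $x_{S+i}$. On the segments from $x'$ and $x''$ to the minimizers on their supports, $p\le b$. Hence $c(p)\le a'$. Let $a$ decrease to $c(P_\beta)$. □

We can now compare the local minimizers of the two problems in both directions.

**Theorem 3.3.** *The following inequalities hold at every $x\in\mathbb R^n$.*

1. *Under Assumption 2.1, if $\lambda>K^2/\mu^2$, then $D_{\tilde p}\le D_p\le D_{\tilde p}+K/\sqrt\lambda$.*
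2. *Under Assumption 3.1, if $\lambda>2L/\mu$, then $D_{\tilde p}\le\max\{D_p,L/(2\lambda)\}$ and $D_p\le D_{\tilde p}+\Delta_1$.*
3. *Under Assumption 3.1 with $M=0$, if $\lambda\ge4L/\mu$, then*
$$D_p\le\max\left\{\mu,\ D_{\tilde p}+\sqrt{8L\mu/\lambda}\right\}.$$

*In the third case, a point of depth greater than $\mu$ for either function is a local minimizer of both, and it satisfies $D_{\tilde p}\le D_p\le D_{\tilde p}+\min\{\mu,\sqrt{8L\mu/\lambda}\}$.*

*Proof.* Call $x_i$ *small* if $0<|x_i|<\theta$. If no component is small, then $p(x)=\tilde p(x)$, and $\tilde p\le p$ gives $D_{\tilde p}(x)\le D_p(x)$.

In the first case, shrinking a small component to zero strictly decreases $\tilde p$. It raises $p$ by at most $K\theta$ and ends at a lower value of $p$. So if $x$ has a small component, then $D_{\tilde p}(x)=0$ and $D_p(x)\le K\theta$. If it has none, take any path from $x$ to a lower value of $\tilde p$. Prolong it by shrinking the small components of its endpoint, and apply Theorem 2.1.

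For the first inequality of the second case, suppose by symmetry that $0<x_i<\theta$. If $\partial_i\tilde p(x)\ne0$, then $D_{\tilde p}(x)=0$. Otherwise, increasing $x_i$ to $t\le2\theta$ changes $\tilde p$ by at most

$$\tfrac L2(t-x_i)^2-\tfrac\mu\theta(t-\theta)_+.$$

This bound is at most $L\theta^2/2$ on $[x_i,\theta]$, is convex on $[\theta,2\theta]$, and is negative at $2\theta$. Hence $D_{\tilde p}(x)\le L/(2\lambda)$.

For the remaining bounds on $D_p$, take $\beta=1$ in the second case and $\beta$ from Theorem 3.2 in the third. If $x$ has a free component, Lemma 3.1 gives $D_p(x)\le\mu\le\Delta_1$. Otherwise $P_\beta(x)=\tilde p(x)=p(x)$. Take a path from $x$ to a lower value of $\tilde p$, and let $a$ be the maximum of $\tilde p$ on it. Lemma 3.1 prolongs it within $\{P_\beta\le a\}$ to a point where $p<p(x)$. Apply Theorem 3.1 or 3.2, with $b=p(x)\le a$.

The final assertion follows because $\Delta_1=\mu>L/(2\lambda)$ in the third case. □

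To recover [1, Theorem 2.1], where the gradient is bounded only on an open set, compose $f$ with the projection onto a small cube around the strict local minimizer. Assumption 2.1 then holds, and $0<D_{\tilde p}\le D_p$ at that point.

## 4. Sharpness Results

In this section we test the constants and hypotheses on explicit problems.

**Example 4.1.** *Equality in Theorem 2.1.* Let $n=d\ge1$, $f(x)=-K\|x\|_1$ and $Z=[-T,T]^d$ with $T\ge d\theta$. Let $\gamma_0$ be the inclusion of $B=\partial Z$. Every extension covers the cube, by the no-retraction theorem, and the identity is an extension. Thus

$$c(p)=d\mu,\qquad c(\tilde p)=d(\mu-K\theta),\qquad b=d\mu-KT\le c(\tilde p).$$

**Example 4.2.** *The error $d\mu$ is necessary for every $\lambda$ when $M>0$.* Let $n=2d$ and $f(x)=-M\sum_{j=1}^dx_{2j-1}x_{2j}$. Let $\pi$ be the polygonal path through $(T,T)$, $(T,0)$, $(-T,0)$, $(-T,-T)$. On $Z=[0,1]^d$, consider the family $(\pi(z_1),\dots,\pi(z_d))$, and let $\gamma_0$ be its restriction to $\partial Z$.

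For large $T$, each pair contributes at most $\mu$ to $\tilde p$. Hence $c(\tilde p)\le d\mu$, and also $b\le2d\mu-MT^2\le d\mu$.

For any extension, $\min\{x_{2j-1},x_{2j}\}$ equals $T$ on the face $z_j=0$ and $-T$ on the face $z_j=1$. By the Poincaré–Miranda theorem, for every $\eta\in(0,T)$ there is a point where all $d$ minima equal $\eta$. There $p\ge2d\mu-O(\eta)$, so $c(p)\ge2d\mu$. With $d=1$, this also shows that Theorem 3.2 needs convexity.

**Example 4.3.** *The threshold $2L/\mu$ cannot be lowered.* Suppose that $s=\sqrt{\lambda\mu/(2L)}<1$. Let $f(x)=\frac L2\sum_i(x_i-a)^2$ with $a=\sqrt{2\mu/L}$. Then $\min p=n\mu$, whereas $\tilde p\le n\mu(2s-s^2)$ when every $x_i=(1-s)a$. Already for $d=0$, the gap is at least $n\mu(1-s)^2$.

**Example 4.4.** *The constant $8$ is optimal.* Let $\mu=1$, $L=1/2$, $\theta\le1/4$, $a=1-\theta$ and

$$f(x)=\tfrac14(x_1-x_2)^2-a(x_1+x_2).$$

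On the axes, $p\ge p(0)=0$ and $f\ge-a^2$. A path from $0$ to a lower value must leave the axes, so

$$D_p(0)\ge2-a^2=1+2\theta-\theta^2>\mu.$$

Now follow the polygon through $(0,0)$, $(\theta,0)$, $(2a,0)$, $(2a,\theta)$, $(2a,4a)$. The function $\tilde p$ is convex on each segment, and its values at the vertices are

$$0,\quad1-a\theta+\theta^2/4,\quad1-a^2,\quad1+5\theta^2/4,\quad2-5a^2<0.$$

Hence $D_p(0)-D_{\tilde p}(0)\ge2\theta-9\theta^2/4$. As $\theta\to0$, this is asymptotic to the bound $2\theta$ of Theorem 3.3.

**Example 4.5.** *The exceptions for shallow minimizers are necessary.* Let $n=1$, $\lambda>2L/\mu$ and $f(x)=\frac L2(x-a)^2$, where $a=\mu\sqrt\lambda/L+\eta$ and $0<\eta<\theta$. Then $D_p(\eta)=0$, while $D_{\tilde p}(\eta)\ge\frac L2(\theta-\eta)^2$, which tends to $L/(2\lambda)$ as $\eta\to0$. At the origin, $D_p=\mu$ and $D_{\tilde p}=0$.

## 5. Concluding Remarks

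Under the stated assumptions, the piecewise linear approximation preserves the barriers of the $l_0$ problem up to an error independent of the number of variables. It can create or remove only shallow local minimizers.

The behavior as $\lambda\to\infty$ depends on the loss. With a gradient bound $K$, the worst error in a mountain pass level is $K/\sqrt\lambda$, apart from the boundary term. With curvature bounds alone and $M>0$, it stays equal to $\mu$. For convex losses and minimizers of depth greater than $\mu$, the rate $1/\sqrt\lambda$ returns, with $\sqrt{8L\mu}$ in place of $K$. For least squares, this constant depends only on $\mu$ and the largest column norm.

Two questions are not settled here. The bound in Theorem 3.1 grows logarithmically as $\lambda$ decreases to $2L/\mu$, and we do not know whether this growth is necessary. We also do not know whether the rate in Theorem 3.2 extends to $d\ge2$.
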